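# Detection limits for motif discovery: the Bayes factor and its MAP approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how long a sequence can be before a rare, unknown motif becomes undetectable in the stochastic dictionary model. For a motif with $m$ sites and width of order $\log n$, the critical length is
$$\log n_B=\inf_{1<s\le 2}\Big\{D_s+\frac{s}{s-1}\log m\Big\},$$
where $D_s$ is the Rényi divergence of the motif from the background. Beyond this length no test has power. Below it, the Bayes factor selects the motif model for every fixed choice of Dirichlet hyper-parameters. The maximal a posteriori (MAP) score has its own sharp limit, which is the same infimum taken over all $s>1$. We also identify a range in which the MAP score detects the motif but returns an explicit, incorrect weight matrix and prefers two motifs to one. Finally, when $m$ grows like a power of $n$, the true matrix can be estimated in polynomial time throughout the detectable range.

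## 1. Introduction: when can a motif be discovered?

Transcription factors bind to short, variable patterns in DNA, called motifs. A motif finder must learn such a pattern from sequence data without knowing where its sites are. Two statistical questions follow: which motifs can be found at all, and which model selection criteria find them?

A classical guide is the relation of Schneider et al. [15]: to single out $m$ sites in a sequence of length $n$, a motif needs information content $\log(n/m)$. Many eukaryotic motifs have too little information to specify their sites in this way (Wunderlich and Mirny [17]). Keich and Pevzner [11] and Zia and Moses [18] studied the limits of discovery by asking when chance alignments score as well as the true one. Such calculations concern a particular score and do not bound the performance of other methods. Indeed, Ng et al. [14] found empirically that a likelihood summed over alignments discriminates better than the score of the best alignment.

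Gupta [9] formulated the problem as Bayesian model selection and proposed replacing the Bayes factor by its largest term, the MAP score. For exact motifs, that paper gives a necessary and sufficient condition for the score of the *true* alignment to diverge. It leaves open the behavior of the maximized score, the case of stochastic motifs, and the cost of the approximation. We answer these questions for a rare motif, and we find the limit that applies to all methods.

The closest mathematical work concerns sparse mixtures of independent observations (Ingster [10], Donoho and Jin [5], Cai and Wu [4], Kotekal [13]). Our formula for $n_B$ is the dual form of the boundary that this theory suggests when windows are treated as independent and the motif and background as known. Here the windows overlap, and the background, the site frequency and order $\log n$ motif parameters are all unknown. That classification likelihoods give biased estimates is classical (Bryant and Williamson [2]). For the MAP score we identify the bias, the detection threshold and the effect on model size.

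### 1.1. Stochastic dictionary model with a rare motif

We use the model of Gupta and Liu [8], which extends that of Bussemaker et al. [3]. Fix an alphabet of $d\ge2$ letters and a strictly positive background distribution $p$. A weight matrix $\Psi=(\psi_1,\dots,\psi_w)$ is a list of $w$ distributions on the alphabet, with zeros allowed. For a word $x$ of length $w$, write
$$\Psi(x)=\prod_j\psi_j(x_j),\qquad p(x)=\prod_jp(x_j),\qquad L_\Psi(x)=\Psi(x)/p(x).$$
The information content of $\Psi$ is $I(\Psi)=\sum_j\mathrm{KL}(\psi_j\|p)$.

Let $\Theta=(\theta_1,\dots,\theta_w)$ be the true matrix and let $\varepsilon=m/n$. Words are drawn independently. With probability $1-\varepsilon$ a word is one letter from $p$, and with probability $\varepsilon$ it is a *site* drawn from $\Theta$. The data $S$ are the first $n$ letters of the concatenation. We write $P$ for the law of $S$, and $P_0$ for the law of $n$ independent letters from $p$.

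Put $\ell=\log n$. The quantities $m,w,\Theta$ may vary arbitrarily with $n$, subject to the following standing assumption for a fixed $\alpha\in(0,1)$:
$$m\to\infty,\qquad m\le n^{1-\alpha},\qquad w\le \ell/\alpha,\qquad I(\Theta)\ge\alpha\ell. \tag{1.1}$$
In particular, $w$ is of order $\ell$. We write $x\prec y$ if $y/x\ge n^\delta$ for some fixed $\delta>0$ and all large $n$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may depend on $p$, $\alpha$, the exponents $\delta$ and the priors.

## 2. Model selection for a rare motif

Let $\mathcal M_K$ be the dictionary model with $K$ motifs of width $w$. The usage probabilities of its $d+K$ words have a Dirichlet prior with parameters $\beta=(\beta_1,\dots,\beta_d)$ for the letters and $\beta_*$ for each motif. The matrix columns have independent Dirichlet$(\gamma)$ priors. All hyper-parameters are fixed and positive.

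An *alignment* $A$ is a set of non-overlapping windows of length $w$, each assigned to a motif. Let $f_K(S,A)$ be the complete-data likelihood integrated against the prior, and let $f_K(S)=\sum_Af_K(S,A)$.

**Definition 1.** The Bayes factor and the MAP score of $\mathcal M_K$ are
$$\mathrm{BF}_K=\frac{f_K(S)}{f_0(S)},\qquad \mathrm{MAP}_K=\max_{|A|\le n/\ell^3}\mathrm{MAP}(A),\qquad \mathrm{MAP}(A)=\frac{f_K(S,A)}{f_0(S)}.$$

The Bayes factor sums over all alignments. The cap $|A|\le n/\ell^3$ is our addition to the definition of the MAP score in [9], and it lies far above the true number of sites. For a one-motif alignment, let $\Psi_A$ be the matrix of its empirical column frequencies. Lemma A.4 shows that w.h.p. every such alignment excluded by the cap has $I(\Psi_A)\le4\log\log n$.

The results are expressed through the Rényi divergences and *tilted matrices*
$$D_s=\frac1{s-1}\sum_{j=1}^w\log\sum_a\theta_j(a)^sp(a)^{1-s},\qquad \theta^{(s)}_j(a)\propto\theta_j(a)^sp(a)^{1-s}.$$

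**Definition 2.** Let $\tau(s)=D_s+\frac{s}{s-1}\log m$. The three *critical lengths* are given by
$$\log n_0=I(\Theta)+\log m,\qquad \log n_M=\inf_{s>1}\tau(s),\qquad \log n_B=\inf_{1<s\le2}\tau(s).$$

Since $D_s$ is nondecreasing and tends to $I(\Theta)$ as $s\downarrow1$,
$$n_0\le n_M\le n_B\le m\,n_M.$$
The length $n_0$ is the one given by the relation of [15]. We also use the convex function
$$G(s)=(s-1)\{\tau(s)-\ell\},\qquad G(1)=\log m.$$

### 2.1. The Bayes factor attains the detection limit

**Theorem 2.1.**

*(i) For every $s\in[1,2]$, the total variation distance between $P$ and $P_0$ is at most $9w\,e^{G(s)/s}$. If $n_B\prec n$, this distance tends to zero.*

*(ii) Under $P_0$, $\mathrm{BF}_1\to0$ in probability.*

*(iii) If $n\prec n_B$, then $\ell^{-1}\log \mathrm{BF}_1\to\infty$ in $P$-probability. If also $1\prec m$, then $\log\mathrm{BF}_1\ge n^c$ w.h.p.*

Part (i) applies even to tests that know $\Theta$, $m$ and $p$. The Bayes factor reaches the same limit without knowing any of them.

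### 2.2. The detection limit of the MAP score

Let $A^0$ be the true alignment. Let $S^\circ$ be obtained from $S$ by replacing every letter inside a site with a fresh letter from $p$. Thus $S^\circ$ has law $P_0$.

**Theorem 2.2.** *Under $P$, the following hold.*

*(i) $\log\mathrm{MAP}(A^0)=m\{\log(n_0/n)+o_P(\ell)\}$.*

*(ii) If $n\prec n_M$, then $\ell^{-1}\log\mathrm{MAP}_1\to\infty$ in probability.*

*(iii) If $n_M\prec n$, then w.h.p. no maximizing alignment overlaps any true site, and*
$$\mathrm{MAP}_1(S)=(1+o(1))\,\mathrm{MAP}_1(S^\circ),\qquad \log\mathrm{MAP}_1(S)=-\beta_*\ell+O(\log\ell).$$

Part (i) is the counterpart, for stochastic motifs, of the divergence factor in [9]. By part (ii), the maximized score can succeed when the true alignment does not. Part (iii) says that beyond $n_M$, erasing all the sites leaves the score asymptotically unchanged.

### 2.3. The motif and the model size reported by the MAP score

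We compare matrices up to a shift. Extend each matrix by columns equal to $p$, and set
$$\Delta(\Theta,\Psi)=\min_{h\in\mathbb Z}\frac1w\sum_{j\in\mathbb Z}\|\theta_{j+h}-\psi_j\|_2^2 .$$

**Theorem 2.3.** *Suppose $n_0\prec n\prec n_M$. Then $G$ has a unique minimizer $s^*$ on $[1,\infty)$, with $1+c\le s^*\le C$ and $1\prec e^{G(s^*)}\prec m$. Under $P$, w.h.p., every alignment $A^*$ attaining $\mathrm{MAP}_1$ satisfies:*

*(i) Both $|A^*|$ and $\log\mathrm{MAP}_1$ are within a factor $\ell^C$ of $e^{G(s^*)}$.*

*(ii) $\Delta(\Theta^{(s^*)},\Psi_{A^*})=O(\ell^{-1}\log\ell)$, whereas $\Delta(\Theta,\Psi_{A^*})\ge c$. Moreover,*
$$I(\Psi_{A^*})=\log(n/|A^*|)+o(\ell).$$

*(iii) $\log\mathrm{MAP}_2-\log\mathrm{MAP}_1\ge n^c$.*

In this range the MAP alignment has far too few sites and an overly conserved matrix. The reported motif satisfies the relation of [15] although the true motif does not, so agreement with that relation can be an artifact of the score.

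**Corollary 2.4.** *Let $\hat K$ maximize $\log\mathrm{BF}_K-K\ell^3$ over all $K\ge0$. Then w.h.p. $\hat K=0$ under $P_0$, and $\hat K=1$ under $P$ whenever $1\prec m$ and $n\prec n_B$.*

*In contrast, consider $\log\mathrm{MAP}_K-K\lambda_n$ with any penalty $0\le\lambda_n\le n^{o(1)}$. Under $P$, w.h.p., it prefers $K=2$ to $K=1$ if $n_0\prec n\prec n_M$, and it prefers $K=0$ to $K=1$ if $n_M\prec n$.*

### 2.4. Special cases and prior influence

**Case 1: Exact motif, symmetric background.** Here $D_s=w\log d$ for all $s$, so
$$n_0=n_M=m\,d^w,\qquad n_B=m^2d^w.$$
The Bayes factor therefore tolerates a sequence $m$ times longer than the MAP score does.

**Case 2: Weakly conserved columns.** If all columns are close to $p$, then $D_s\approx sI$, where $I=I(\Theta)$. With this approximation,
$$\log n_M\approx\big(\sqrt I+\sqrt{\log m}\big)^2.$$
The same value holds for $\log n_B$ when $\log m\le I$, and otherwise $\log n_B\approx2(I+\log m)$. In the sparse Gaussian mixture, these are the boundaries of the maximum test and of the optimal test, respectively [5].

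None of the critical lengths involves the hyper-parameters. Gupta [9] observed that the motif pseudo-count $\beta_*$ strongly affects the MAP score. Theorem 2.2 shows that it sets the baseline $-\beta_*\log n$, but that no fixed choice of it moves either detection limit.

## 3. Estimating the motif up to the detection limit

When $n_0\prec n$, typical sites are outnumbered by chance matches, and the evidence for the motif comes from words typical of a tilted matrix. The true matrix can nevertheless be recovered, by estimating both the tilted matrix and the amount of tilt.

**Theorem 3.1.** *Suppose $1\prec m$ and $n\prec n_B$. For every $\zeta>0$ there is an algorithm, running in time $n^{O(1)}$, that w.h.p. reports "no motif" under $P_0$ and returns $\hat\Theta$ with $\Delta(\Theta,\hat\Theta)\le\zeta$ under $P$. Its inputs are $S$ and $w$. Its tuning constants depend only on $\zeta$, $\alpha$, the exponents $\delta$ and a lower bound on the entries of $p$.*

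We describe the algorithm here. By Lemma A.1, $G\ge\kappa\ell$ on $[1,2]$ for a constant $\kappa>0$. Fix a small $\eta>0$. Choose a finite set $\mathcal N$ of letter distributions such that every distribution $\theta$ satisfies $\psi\ge e^{-\eta}\theta$ coordinatewise for some $\psi\in\mathcal N$. Let $\hat p$ be the letter frequencies of $S$, and let $N(T)$ count the windows of $S$ whose word lies in $T$.

For $\Psi\in\mathcal N^w$ and $z=ne^{-r}$, with $r$ an integer in $[\alpha\ell/2,\ell^2]$, define
$$\hat T=\{x:\Psi(x)\ge (n/z)\,\hat p(x)\},\qquad W=N(\hat T)-n\hat p(\hat T).$$
Thus $W$ is the excess number of matches to $\Psi$. For $u\ge0$, put
$$\hat H(u)=\max_{(\Psi,z):\,W>0}\ \min\{\log W,\ \log(W^2/z)-u\}, \tag{3.1}$$
where an empty maximum is $-\infty$. This is a scan in the spirit of higher criticism [5].

1. If $\hat H(0)\le\kappa\ell/2$, report "no motif".
2. Otherwise, let $\hat u$ be the least positive integer with $\hat H(\hat u)\le\kappa\ell/2$. Let $\hat\Psi$ attain (3.1) at $\hat u$.
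3. With $v=\sqrt\eta\,\ell$, set $\hat s=1+\{\hat H(\hat u)-\hat H(\hat u+v)\}/v$.
4. Return $\hat\theta_j(a)\propto\hat\psi_j(a)^{1/\hat s}\,\hat p(a)^{1-1/\hat s}$.

The function $\hat H$ is nonincreasing and 1-Lipschitz, so $\hat s\in[1,2]$. The running time is polynomial because $d^w$ and $|\mathcal N|^w$ are polynomial in $n$. All proofs are in the Appendices.

## 4. Discussion and conclusions

The three critical lengths divide motif discovery into four ranges.

| Sequence length | Bayes factor | MAP score |
|---|---|---|
| $n\prec n_0$ | detects | detects, already at the true alignment |
| $n_0\prec n\prec n_M$ | detects | detects, with the wrong matrix and model size |
| $n_M\prec n\prec n_B$ | detects | unaffected by the sites |
| $n_B\prec n$ | no test has power | no test has power |

A motif can thus be detected, and its matrix learned, when it has far too little information to locate its own sites.

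The results concern one true motif of known width in an independent background, and they locate the critical lengths up to factors $n^{o(1)}$. These factors may matter at practical sample sizes. The exponent in the running time of the estimator also grows with the required accuracy. Markov backgrounds and several true motifs that may mask one another remain to be studied.

## Appendix A: Preliminary estimates

Throughout the Appendices, $n$ is sufficiently large and $L=L_\Theta$.

### A.1. Tilting

Put $\Lambda_j(s)=\log\sum_a\theta_j(a)^sp(a)^{1-s}$ and $\Lambda=\sum_j\Lambda_j$. For $s\ge1$, each $\Lambda_j(s)$ is nonnegative, and
$$G(s)=\ell+s\log\varepsilon+\Lambda(s),\qquad G'(1)=\log(n_0/n).$$

Under $\Theta^{(s)}$, the variable $\log L$ is a sum of $w$ independent terms, with total mean $\Lambda'(s)$ and variance $\Lambda''(s)$. The terms have uniformly bounded third absolute moments. Indeed, $\theta_j/p$ is bounded above, $e^{\Lambda_j(s)}\ge1$, and $y^s|\log y|^3$ is bounded for $0<y\le1\le s$. Hence
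$$\alpha\ell\le\Lambda'(s)\le C\ell,\qquad 0\le\Lambda''(s)\le C\ell. \tag{A.1}$$

On the support of $\Theta$, direct substitution gives
$$m\Theta(x)=e^{G(s)}\Theta^{(s)}(x)\{\varepsilon L(x)\}^{1-s},\qquad L_{\Theta^{(s)}}(x)=ne^{-G(s)}\{\varepsilon L(x)\}^s. \tag{A.2}$$
Define
$$G_1=G-(s-1)G',\qquad G_0=G-sG'.$$
Then $G_1-G_0=G'=\log\varepsilon+\Lambda'$. Also $\ell-G_0(s)=I(\Theta^{(s)})$, which is nondecreasing in $s$ and hence at least $\alpha\ell$.

By Chebyshev's inequality, the set
$$V_s=\{x:|\log(\varepsilon L(x))-G'(s)|\le C\sqrt\ell\}$$
has $\Theta^{(s)}$-probability at least $1/2$. For bounded $s$, (A.2) then yields
$$m\Theta(V_s)\ge e^{G_1(s)-O(\sqrt\ell)},\qquad L_{\Theta^{(s)}}\ge ne^{-G_0(s)-O(\sqrt\ell)}\ \text{ on }V_s. \tag{A.3}$$

For $u\ge0$, let
$$H(u)=\min_{1\le s\le2}\{G(s)-(s-1)u\}.$$
At a minimizer $s$, we have $(s-1)(G'(s)-u)\le0\le(2-s)(G'(s)-u)$. Therefore
$$G_1(s)\ge H(u),\qquad 2G_1(s)-G_0(s)-u\ge H(u). \tag{A.4}$$

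**Lemma A.1.** *(a) If $n_M\prec n$, then $G(s)\le-c\ell$ for some $s\in[1+c,C]$. If $n_B\prec n$, we may also take $s\le2$. (b) If $1\prec m$ and $n\prec n_B$, then $H(0)\ge\kappa\ell$ for a constant $\kappa>0$.*

*Proof.* (a) Choose $s$ with $\tau(s)\le(1-\delta/2)\ell$. Since $D_s$ is the average of $\Lambda'$ over $[1,s]$, its derivative lies in $[0,C\ell]$. Raising $s$ to $1+c_1$ thus raises $\tau$ by at most $Cc_1\ell$. Lowering $s$ to $C_1$ raises $\tau$ by at most $\ell/(C_1-1)$. Take $c_1$ small and $C_1$ large.

(b) On $[1,2]$ we have $G(s)\ge\delta(s-1)\ell$. Since $G'\ge-\ell$, we also have $G(s)\ge\log m-(s-1)\ell$. The larger of these two bounds is at least $\kappa\ell$. ∎

### A.2. Window counts

Let $M$ be the number of sites. It is at most the number of sites among the first $n$ words. When that number is at most $2m$, $M$ is at least the number among the first $\lfloor n-2wm\rfloor$ words. Thus $M=(1+o(1))m$ w.h.p.

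A site is cut by the end of $S$ with probability at most $w\varepsilon$. The expected number of windows overlapping two sites is at most $nw^2\varepsilon^2$, so w.h.p. there are at most $\ell^3m\varepsilon$ of them. In estimates involving windows, we condition on site positions for which $M=(1+o(1))m$, no site is cut, and this last bound holds. The letters are then independent.

Let $X_i$ be the word in window $i$ and let $P_i$ be its conditional law. Let $J$ be the set of windows that overlap a site, so that $|J|\le3wm$. Put
$$U(T)=\sum_{i\in J}P_i(T).$$
Each $P_i$ is a product of copies of $p$ and of *distinct* columns of $\Theta$. This holds because a window meeting two sites contains a suffix of one and a prefix of the other, of total length at most $w$.

By Hoeffding's inequality, w.h.p.
$$\|\hat p-p\|_\infty\le r_n:=2w\varepsilon+\ell/\sqrt n. \tag{A.5}$$
We call a set of the form $\{x:\sum_jh_j(x_j)\ge0\}$, with real functions $h_j$, a *half-space*.

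**Lemma A.2.** *W.h.p., simultaneously for all half-spaces $T$,*
$$|N(T)-np(T)-U(T)|\le\ell^3\sqrt{np(T)+U(T)}+\ell^5+4wm\,p(T), \tag{A.6}$$
*and consequently*
$$N(T)\le\tfrac54\{np(T)+U(T)\}+\ell^7. \tag{A.7}$$
*The same holds under $P_0$ with $U=0$.*

*Proof.* Windows in the same residue class modulo $w$ are independent. Apply Bernstein's inequality to each class, and add the deviations using the Cauchy–Schwarz inequality. With $\mu$ the mean of $N(T)$, this gives
$$\Pr\{|N(T)-\mu|>\sqrt{2w\mu\lambda}+w\lambda\}\le2we^{-\lambda}. \tag{A.8}$$
Here $0\le np(T)+U(T)-\mu\le4wm\,p(T)$. Half-spaces have VC dimension at most $dw$, so by Sauer's lemma there are at most $(d^w+1)^{dw}=e^{O(\ell^2)}$ of them. Take $\lambda=\ell^3$ and a union bound. ∎

For $z>0$, define
$$T(\Psi,z)=\{x:L_\Psi(x)\ge n/z\}.$$
This is a half-space, as is each set $\hat T$ of Section 3: replace any $\log0$ by a sufficiently negative number. Markov's inequality gives $np(T(\Psi,z))\le z$. The next lemma bounds the contribution of the sites to such a set. It can be near its largest possible value only when $\Psi$ is near a tilted matrix.

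**Lemma A.3.** *Let $s\ge1$, $t=1-1/s$ and $c_t=\min(t,1-t)/4$. For all $\Psi$ and $z$,*
$$U(T(\Psi,z))\le\ell^3e^{G(s)/s}z^t\big\{e^{-c_tw\Delta(\Theta^{(s)},\Psi)}+\varepsilon\big\}. \tag{A.9}$$

*Proof.* The case $s=1$ follows from $|J|\le3wm$. For $s>1$, Markov's inequality gives $P_i(T(\Psi,z))\le(z/n)^tE_{P_i}L_\Psi^t$. The expectation factors over columns, and for any distribution $\psi$,
$$\sum_a\theta_j(a)\Big\{\frac{\psi(a)}{p(a)}\Big\}^t=e^{\Lambda_j(s)/s}\sum_a\theta_j^{(s)}(a)^{1-t}\psi(a)^t\le e^{\Lambda_j(s)/s-c_t\|\theta_j^{(s)}-\psi\|_2^2}.$$
The last step uses $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$, together with the refined Young inequality [12]
$$x^{1-t}y^t\le(1-t)x+ty-\min(t,1-t)(\sqrt x-\sqrt y)^2.$$

If window $i$ meets one site, its $j$th column is $\theta_{j+h}$ for some shift $h$. We may extend the product to all $j\in\mathbb Z$, since factors with $\psi_j=p$ equal one. Hence
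$$E_{P_i}L_\Psi^t\le e^{\Lambda(s)/s-c_tw\Delta(\Theta^{(s)},\Psi)}.$$
If the window meets two sites, distinctness of the columns gives $E_{P_i}L_\Psi^t\le e^{\Lambda(s)/s}$. Sum over $J$ and use $mn^{-t}e^{\Lambda(s)/s}=e^{G(s)/s}$. ∎

### A.3. The score of an alignment

Write $\mathrm B(y)=\prod_i\Gamma(y_i)/\Gamma(|y|)$, where $|y|=\sum_iy_i$. Suppose $A$ has $k$ sites, column counts $\mathbf c_j$, and letter counts $\mathbf b$ outside its sites. Then
$$f_1(S,A)=\frac{\mathrm B(\mathbf b+\beta,\,k+\beta_*)}{\mathrm B(\beta,\beta_*)}\,Q(X_A),\qquad Q(X_A)=\prod_j\frac{\mathrm B(\mathbf c_j+\gamma)}{\mathrm B(\gamma)}, \tag{A.10}$$
and $f_0(S)=\mathrm B(n\hat p+\beta)/\mathrm B(\beta)$. Here $X_A=(X_i)_{i\in A}$, and $Q$ is a probability distribution on $k$-tuples of words.

The Dirichlet integral of a multinomial likelihood with $k$ trials lies between its maximum and $(k+2)^{-C}$ times its maximum. For the lower bound, integrate over the vectors that dominate $1-1/(k+2)$ times the empirical distribution. Thus, for $K\le2$, $\log f_K(S,A)$ is within $O(\ell\log(k+2))$ of the maximized complete-data log-likelihood.

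Let $f(S)$ be the probability under $P$ of observing $S$ with no site cut. Summing the preceding lower bound over alignments gives
$$f_1(S)\ge e^{-C\ell^2}f(S). \tag{A.11}$$

**Lemma A.4.** *W.h.p., the following hold for all one-motif alignments $A$, with $k=|A|$. If $k>n/\ell^3$, then $I(\Psi_A)\le4\log\ell$. If $1\le k\le n/\ell^3$, then uniformly*
$$\log\mathrm{MAP}(A)=k\{I(\Psi_A)-\log(n/k)-1+o(1)\}+O(\ell\log(k+2)), \tag{A.12}$$
*and, for every $s\ge1$ and $t=1-1/s$,*
$$\log\mathrm{MAP}(A)\le-\frac k2+\ell^5e^{G(s)/s}k^t\big\{e^{-c_tw\Delta(\Theta^{(s)},\Psi_A)}+\varepsilon\big\}+\ell^9. \tag{A.13}$$
*Under $P_0$ the same holds without the middle term of (A.13).*

*Proof.* Suppose first that $k\le n/\ell^3$. Let $n'=n-kw$ and $q=\mathbf b/n'$. The maximized complete-data log-likelihood ratio is
$$kI(\Psi_A)-k\log\frac{n'+k}{k}-n'\log\frac{n'+k}{n'}+n'\mathrm{KL}(q\|p)-n\,\mathrm{KL}(\hat p\|p).$$
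The second and third terms sum to $-k\{\log(n/k)+1+o(1)\}$. We have $q-\hat p=O(kw/n)$, and the gradient of $\mathrm{KL}(\cdot\|p)$ along the simplex vanishes at $p$. By (A.5), the last two terms therefore sum to $O(kw(r_n+kw/n))=o(k)$. This proves (A.12).

Now let $k\ge1$ be arbitrary and put $\Psi=\Psi_A$. Since $\log L_\Psi\le C\ell$,
$$k\{I(\Psi)-\log(n/k)+1\}=\sum_{i\in A}\log\frac{ekL_\Psi(X_i)}{n}\le\int_0^{C\ell}N\big(T(\Psi,ke^{1-u})\big)\,du .$$
Apply (A.7) to the integrand. Because $\log^+y\le y/e$,
$$\int_0^\infty np\big(T(\Psi,ke^{1-u})\big)\,du=nE_p\log^+(ekL_\Psi/n)\le k.$$
We obtain
$$k\{I(\Psi)-\log(n/k)\}\le k/4+C\ell\,U(T(\Psi,ek))+C\ell^8.$$
The claim for $k>n/\ell^3$ follows from $U\le3wm$. Combining the last display with (A.9) and (A.12) gives (A.13). ∎

## Appendix B: Proof of Theorem 2.1

**Part (i).** We bound a fractional moment of the likelihood ratio, as is done for branching random walks (Biggins [1]). Let $Z_i$ be the probability under $P$ of the first $i$ letters with a word ending at $i$, divided by their probability under $P_0$. Let $L_i$ be the value of $L$ on the window ending at $i$. Then $Z_0=1$, $Z_i=0$ for $i<0$, and
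$$Z_i=(1-\varepsilon)Z_{i-1}+\varepsilon Z_{i-w}+\xi_i,\qquad \xi_i=\varepsilon(L_i-1)Z_{i-w},$$
with $\xi_i=0$ for $i<w$. The probability $u_i\in[0,1]$ that a word ends at $i$ satisfies the same recursion without $\xi_i$. Hence
$$Z_i-u_i=\sum_{j=w}^iu_{i-j}\xi_j .$$

Under $P_0$, $L_j$ has mean one and is independent of the first $j-w$ letters. The $\xi_j$ in each residue class modulo $w$ are therefore martingale differences. For martingale differences $Y_j$ and $1\le s\le2$, von Bahr and Esseen [16] proved that $E|\sum Y_j|^s\le2\sum E|Y_j|^s$. Let $Z^*=\max_{i\le n}\|Z_i\|_s$. Since $\|L-1\|_s\le2e^{\Lambda(s)/s}$,
$$\|Z_i-u_i\|_s\le w(2n)^{1/s}\cdot2\varepsilon e^{\Lambda(s)/s}Z^*\le\rho Z^*,\qquad \rho=4we^{G(s)/s}.$$

If $\rho>1/2$, the asserted bound is trivial. Otherwise $Z^*\le1+\rho Z^*$ gives $Z^*\le2$. The measure $P-Z_nP_0$ is nonnegative and has mass $1-u_n\le w\varepsilon$. Thus the total variation distance is at most $w\varepsilon+\rho$, and $\varepsilon\le e^{G(s)/s}$. Lemma A.1(a) gives the limit.

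**Part (ii).** Fix $R>0$. Let $\mathcal S$ be the set of sequences for which $\|\hat p-p\|_\infty\le R/\sqrt n$ and every alignment with more than $n/\ell^3$ sites has $I(\Psi_A)\le4\log\ell$. By Chebyshev's inequality and Lemma A.4,
$$P_0(\mathcal S)\ge1-C/R^2-o(1).$$
On $\mathcal S$, Stirling's formula gives $f_0(S)\ge cn^{-(d-1)/2}P_0(S)$. Hence
$$E_0[\mathrm{BF}_1;\mathcal S]\le Cn^{(d-1)/2}\sum_{S\in\mathcal S}\sum_Af_1(S,A).$$
Since $R$ is arbitrary, it suffices to show that the double sum is $o(n^{-(d-1)/2})$.

Regard $f_1(S,A)$ as a probability under the word process whose parameters are drawn from the prior. The motif usage probability, the normalized letter probabilities and the matrix are independent under this prior.

Consider first $|A|\le n/\ell^3$. These alignments have total probability $o(1)$, because they have at most $n/\ell^3$ sites among the first $n/2$ words, while the motif usage probability has a fixed Beta law. Given $A$ and the letters inside its sites, membership in $\mathcal S$ leaves at most $(2R\sqrt n+1)^{d-1}$ choices for $\mathbf b$. Each has proportions $p+o(1)$, and so has Dirichlet-multinomial probability $O(n^{-(d-1)})$. The contribution of these alignments is $o(n^{-(d-1)/2})$.

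Now consider $k=|A|>n/\ell^3$. Given $A$, the columns $\psi_j$ of $\Psi_A$ are independent and identically distributed. As $k\to\infty$, their law converges to Dirichlet$(\gamma)$, which has no atom at $p$. For any $\zeta>0$ we can thus fix $\lambda$ such that $Ee^{-\lambda\mathrm{KL}(\psi_j\|p)}\le\zeta$ for all large $k$. Then
$$\Pr\{I(\Psi_A)\le4\log\ell\mid A\}\le\ell^{4\lambda}\zeta^w.$$
Since $w\ge c\ell$, this is at most $n^{-d}$ for small $\zeta$.

**Part (iii).** Suppose $n_B\ge n^{1+\delta}$. Along any subsequence with $m\le n^{\delta/2}$, we have $n\prec n_M$. The claim then follows from $\mathrm{BF}_1\ge\mathrm{MAP}_1$ and Theorem 2.2(ii), which is proved independently below. We may therefore assume $1\prec m$.

Let $g=H(0)\in[\kappa\ell,\ell]$, attained at $s$. With $C$ large, put
$$z=e^{G_0(s)+C\sqrt\ell},\qquad y=e^{G_1(s)-C\sqrt\ell},\qquad T=T(\Theta^{(s)},z).$$
By (A.3), $V_s\subset T$ and $U(T)\ge M\Theta(V_s)\ge2y$. We also have $z\le n$, and (A.1) and (A.4) give
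$$\min(y,y^2/z)\ge e^{g-O(\sqrt\ell)},\qquad \varepsilon z\le yn^{-\alpha/2}. \tag{B.1}$$
Thus (A.5) and (A.6) show that the event
$$\mathcal E=\{\|\hat p-p\|_\infty\le r_n,\ N(T)\ge np(T)+y\}$$
has $P$-probability tending to one.

Next let the letters be independent with an arbitrary law $q$, and put $r'=e^{g/4}/\sqrt n$. If $\|q-p\|_\infty>r_n+r'$, Hoeffding's inequality bounds the probability of $\mathcal E$ by $2\exp(-2e^{g/2})$. Otherwise $q(x)/p(x)=1+O(w(r_n+r'))$ for all words $x$. It follows that $nq(T)\le2z$ and, by (B.1),
$$nq(T)-np(T)\le Cwz(r_n+r')=o(y).$$
Now (A.8) with $\lambda=e^{g/2}$ bounds the probability of $\mathcal E$ by $2w\exp(-e^{g/2})$.

Integrating over $q$ gives $f_0(\mathcal E)\le2w\exp(-e^{g/2})$. Therefore
$$P\{\mathcal E,\ f(S)\le\exp(e^{g/3})f_0(S)\}\le w\varepsilon+\exp(e^{g/3})f_0(\mathcal E)\to0 .$$
By (A.11), $\log\mathrm{BF}_1\ge e^{g/3}-C\ell^2$ w.h.p. ∎

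## Appendix C: Proof of Theorem 2.2

**Part (i).** Let $Y=\sum_{i\in A^0}\log L(X_i)$. By Chebyshev's inequality and (A.1), $Y=M\{I(\Theta)+o_P(\ell)\}$. Since $\Psi_{A^0}$ maximizes the likelihood of the site words, $MI(\Psi_{A^0})\ge Y$.

Conversely, Markov's inequality gives $Q(X_{A^0})\le n\prod_{i\in A^0}\Theta(X_i)$ w.h.p. The Dirichlet bound of Section A.3 then gives $MI(\Psi_{A^0})\le Y+O(\ell\log M)$. Now apply (A.12), using $M=(1+o(1))m\to\infty$.

**Part (ii).** Here $G(s)\ge\delta(s-1)\ell$ for all $s>1$. We first choose a bounded $s$ for which $G'(s)\ge\delta\ell/4$ and $m\Theta(V_s)\to\infty$.

If $G'(1)\ge\delta\ell/4$, take $s=1$. Otherwise, convexity and $G(1)\le\ell$ give
$$G'(s)\ge\delta\ell-\ell/(s-1).$$
So $G'(s)=\delta\ell/2$ for some $s\le1+2/\delta$, and (A.1) forces $s\ge1+c$. For this $s$ we have $G_1(s)\ge(s-1)\delta\ell/2\ge c\ell$, and (A.3) applies.

Let $A$ consist of the true sites whose words lie in $V_s$. W.h.p. its size satisfies $k\ge m\Theta(V_s)/2\to\infty$. The maximum likelihood property of $\Psi_A$ gives
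$$I(\Psi_A)\ge\frac1k\sum_{i\in A}\log L_{\Theta^{(s)}}(X_i). \tag{C.1}$$
By (A.3),
$$I(\Psi_A)-\log(n/k)\ge G_1(s)-G_0(s)-O(\sqrt\ell)\ge\delta\ell/5.$$
The claim follows from (A.12).

**Part (iii).** Take $s\in[1+c,C]$ with $G(s)\le-c\ell$. The empty alignment has score
$$\mathrm{MAP}(\emptyset)=\frac{\Gamma(n+|\beta|)\,\Gamma(|\beta|+\beta_*)}{\Gamma(n+|\beta|+\beta_*)\,\Gamma(|\beta|)},$$
which is of order $n^{-\beta_*}$ and does not depend on $S$. By (A.13), alignments with $\ell^{10}\le k\le n/\ell^3$ have $\log\mathrm{MAP}(A)\le-k/5$. They cannot be maximizers.

For $k\le\ell^{10}$, expand the ratios of gamma functions in (A.10) and use (A.5). Uniformly in $A$,
$$\frac{\mathrm{MAP}(A)}{\mathrm{MAP}(\emptyset)}=(1+o(1))R(A),\qquad R(A)=\frac{(\beta_*)_k}{n^k}\,\frac{Q(X_A)}{\prod_{i\in A}p(X_i)},$$
where $(\beta_*)_k=\Gamma(k+\beta_*)/\Gamma(\beta_*)$. Note that $\sum_{k\le\ell^{10}}(\beta_*)_k/k!\le\ell^C$.

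Let $y=n^{-c'}/\varepsilon\ge1$, where $c'>0$ is small. Let $\mathcal F$ be the event that $P_i(X_i)\le y\,p(X_i)$ for every $i\in J$. Distinctness of the columns gives $E_{P_i}(P_i/p)^{s-1}\le e^{\Lambda(s)}$, so
$$\Pr(\mathcal F^c)\le3wm\,e^{\Lambda(s)}y^{1-s}=3w\,e^{G(s)}n^{c'(s-1)}\to0.$$

The windows of an alignment are independent, and $Q$ has total mass one. Hence
$$E[R(A);\mathcal F]\le(\beta_*)_kn^{-k}y^{|A\cap J|}.$$
Summing over alignments that meet $J$, and using $|J|y/n\le3wn^{-c'}$, we get
$$E\Big[\sum_{|A|\le\ell^{10},\,A\cap J\ne\emptyset}R(A);\mathcal F\Big]\le\sum_{k\le\ell^{10}}\frac{(\beta_*)_k}{k!}\big\{(1+3wn^{-c'})^k-1\big\}\to0 .$$
Since $R(\emptyset)=1$, w.h.p. no maximizer meets $J$.

The same argument applies to $S^\circ$, whose windows all have law $p$. For alignments that avoid $J$, the value of $R(A)$ is the same for $S$ and $S^\circ$. This proves the comparison of the two scores. Finally, the expected sum of $R(A)$ over these alignments with $|A|\le\ell^{10}$ is at most $\ell^C$. Their maximum therefore lies in $[1,\ell^{C+1}]$ w.h.p. ∎

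## Appendix D: Proofs of Theorem 2.3 and Corollary 2.4

**The minimizer.** We have $G'(1)\le-\delta\ell$, $G(1)\le\ell$ and $G(s)\ge\delta(s-1)\ell$. The analytic convex function $G$ therefore has a unique minimizer $s^*\le1+1/\delta$, and $G'(s^*)=0$. Write $G^*=G(s^*)$. By (A.1), $s^*\ge1+c$ and
$$c\ell\le G^*\le\log m-c\ell.$$

We claim that
$$\Lambda''(s^*)\ge c\ell. \tag{D.1}$$
By the mean value theorem, $\Lambda''(s)\ge\delta^2\ell$ for some $s\in[1,s^*]$. So at least $cw$ columns have $\Lambda_j''(s)\ge c$. The function $(\theta_j,s)\mapsto\Lambda_j''(s)$ is continuous on the product of the closed simplex and $[1,1+1/\delta]$. It vanishes exactly when $\theta_j/p$ is constant on the support of $\theta_j$, a condition that does not involve $s$. By compactness, the same columns have $\Lambda_j''(s^*)$ bounded away from zero. This proves (D.1).

**Part (i).** Under $\Theta^{(s^*)}$, the variable $\log(\varepsilon L)$ has mean zero and variance of order $\ell$. By the Berry–Esseen theorem [6], its distribution function is within $C/\sqrt\ell$ of the normal one with the same mean and variance. For a large constant $C_0$, the set
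$$V=\{x:\ell\le\varepsilon L(x)\le C_0\ell\}$$
therefore has probability at least $\ell^{-1/2}$. By (A.2),
$$m\Theta(V)\ge ce^{G^*}\ell^{1/2-s^*},\qquad L_{\Theta^{(s^*)}}\ge ne^{-G^*}\ell^{s^*}\ \text{ on }V.$$

Let $A$ consist of the true sites with words in $V$. W.h.p. $|A|\ge m\Theta(V)/2$, and (C.1) gives
$$I(\Psi_A)-\log(n/|A|)\ge\tfrac12\log\ell-C.$$
Hence $\log\mathrm{MAP}_1\ge e^{G^*}\ell^{-C}$ by (A.12).

From now on, let $k=|A^*|$, $\Psi=\Psi_{A^*}$ and $t=1-1/s^*$. By (A.12), $\log\mathrm{MAP}_1\le C\ell k$, so $k\ge e^{G^*}\ell^{-C}$. Since the log score is positive, (A.13) gives
$$(ke^{-G^*})^{1/s^*}\le4\ell^5\big\{e^{-c_tw\Delta(\Theta^{(s^*)},\Psi)}+\varepsilon\big\}. \tag{D.2}$$
Thus $k\le e^{G^*}\ell^C$, and part (i) follows.

**Part (ii).** The left side of (D.2) is at least $\ell^{-C}$, and $c_t\ge c$. Hence $w\Delta(\Theta^{(s^*)},\Psi)=O(\log\ell)$.

Let $\varphi$ be continuous on the simplex with $\varphi(p)=0$. By uniform continuity, for any two matrices $\Psi,\Psi'$ of width $w$,
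$$\frac1w\Big|\sum_j\varphi(\psi_j)-\sum_j\varphi(\psi'_j)\Big|\to0\quad\text{uniformly as }\Delta(\Psi',\Psi)\to0. \tag{D.3}$$
Taking $\varphi=\mathrm{KL}(\cdot\|p)$ gives
$$I(\Psi)=I(\Theta^{(s^*)})+o(\ell)=\ell-G^*+o(\ell)=\log(n/k)+o(\ell).$$
On the other hand, $I(\Theta)\le\log(n/m)-\delta\ell$. So $I(\Psi)-I(\Theta)\ge\delta\ell$, and (D.3) forces $\Delta(\Theta,\Psi)\ge c$.

**Part (iii).** We show that the selected words have nearly equal scores. This forces dependence between columns, which a second motif can exploit.

Let $\tilde\psi_j=(\mathbf c_j+\gamma)/(k+|\gamma|)$. For $i\in A^*$, the letter counts outside both $A^*$ and $A^*\setminus\{i\}$ are $np(a)(1+O(\ell^{-2}))$. Also,
$$\frac{c_j(a)-1+\gamma_a}{k-1+|\gamma|}\le\tilde\psi_j(a).$$
Optimality of $A^*$ and (A.10) therefore give
$$1\le\frac{\mathrm{MAP}(A^*)}{\mathrm{MAP}(A^*\setminus\{i\})}\le(1+o(1))\frac kn L_{\tilde\Psi}(X_i).$$
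Thus $v_i=\log\{ekL_{\tilde\Psi}(X_i)/n\}$ lies in $[0,C\ell]$. By (A.7), (A.9) and part (i), for $u\ge0$,
$$\#\{i\in A^*:v_i\ge u\}\le N\big(T(\tilde\Psi,ke^{1-u})\big)\le k\ell^Ce^{-tu}+\ell^7.$$
When $u$ is a large multiple of $\log\ell$, this is at most $k\ell^{-3}$. Hence $k^{-1}\sum_{i\in A^*}v_i^2=O(\log^2\ell)$.

Let $Y=(Y_1,\dots,Y_w)$ be the word at a uniformly chosen site of $A^*$. Put $F_j=\log\{\tilde\psi_j(Y_j)/p(Y_j)\}$, so that $|F_j|\le C\ell$. We have just shown that
$$\mathrm{Var}\Big(\sum_jF_j\Big)=O(\log^2\ell).$$
Now apply (D.3) with $\varphi(\psi)=\mathrm{Var}_\psi\log(\psi/p)$. Since $\tilde\psi_j-\psi_j=O(1/k)$, (D.1) gives
$$\sum_j\mathrm{Var}(F_j)=\sum_j\varphi(\theta_j^{(s^*)})+o(\ell)=(s^*)^2\Lambda''(s^*)+o(\ell)\ge c\ell .$$

Some pair $j\ne j'$ must therefore have $|\mathrm{Cov}(F_j,F_{j'})|\ge c/\ell$. Consequently, for some letters $a,a'$,
$$|\Pr(Y_j=a,Y_{j'}=a')-\psi_j(a)\psi_{j'}(a')|\ge c\ell^{-3}.$$
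Let $B=1\{Y_j=a\}$. By Pinsker's inequality, the mutual information $\mathrm{MI}(B;Y_{j'})$ is at least $c\ell^{-6}$.

Split the sites of $A^*$ into two motifs according to $B$. In the maximized complete-data log-likelihood, the word usage term falls by $k$ times the entropy of $B$. The term for column $r$ rises by $k\,\mathrm{MI}(B;Y_r)\ge0$. Since $B$ is a function of $Y_j$, the gain in column $j$ exactly cancels the loss in word usage. The net gain is at least $ck\ell^{-6}$. Integration against the prior costs $O(\ell^2)$, and $k\ge n^c$. This proves part (iii). ∎

**Proof of Corollary 2.4.** The statements about the MAP score follow from Theorems 2.2(iii) and 2.3(iii), since $\mathrm{MAP}_0=1$.

For the Bayes factor we use the standard argument for code-based order estimators; see Gassiat and Boucheron [7]. Each $f_K$ has total mass at most one. By Markov's inequality and a union bound, w.h.p. under $P$,
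$$f_K(S)\le K^2nf(S)\quad\text{for all }K\ge1.$$
By (A.11), $\log\mathrm{BF}_K\le\log\mathrm{BF}_1+C\ell^2+2\log K$. This excludes every $K\ge2$, and Theorem 2.1(iii) excludes $K=0$. Under $P_0$, the same argument gives $f_K(S)\le K^2nP_0(S)\le K^2n^Cf_0(S)$, which excludes every $K\ge1$. ∎

## Appendix E: Proof of Theorem 3.1

In this proof $c$ and $C$ do not depend on $\eta$, and $\eta$ is sufficiently small.

By (A.5), $\hat p(x)/p(x)=1+O(wr_n)$ for every word $x$. For each pair $(\Psi,z)$ in the scan, it follows that
$$T(\Psi,z/2)\subset\hat T\subset T(\Psi,2z),\qquad |n\hat p(\hat T)-np(\hat T)|\le Cwr_nz.$$
Since $z\le n$, (A.6) gives
$$|W-U(\hat T)|\le\tfrac12U(\hat T)+\ell^7(1+\sqrt z)+\ell^3\varepsilon z. \tag{E.1}$$

Under $P_0$, the same argument applies with $U=0$ and $\varepsilon=0$; the $w-1$ missing end windows are absorbed in the middle term. Thus $W\le\ell^7(1+\sqrt z)$ and $\hat H(0)\le C\log\ell$, so the algorithm reports "no motif". We now work under $P$.

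**Upper bound on the scan.** Suppose a pair has value $h\ge\kappa\ell/8$ in (3.1). Then $\ell^7(1+\sqrt z)\le W/2$. Let $s\in[1,2]$ and $t=1-1/s$. Since $z/n\le n^{-\alpha/2}$, we have $\varepsilon z\le e^{G(s)/s}z^tn^{-\alpha/4}$. So (E.1) and (A.9) yield
$$W\le\ell^4e^{G(s)/s}z^t\big\{e^{-c_tw\Delta(\Theta^{(s)},\Psi)}+n^{-\alpha/4}\big\}.$$
The minimum in (3.1) is at most the average of its two entries with weights $2-s$ and $s-1$. Therefore
$$h\le G(s)-(s-1)u+s\log\big\{e^{-c_tw\Delta(\Theta^{(s)},\Psi)}+n^{-\alpha/4}\big\}+8\log\ell. \tag{E.2}$$
In particular, for all $u\ge0$,
$$\hat H(u)\le\max\{H(u),\kappa\ell/8\}+C\log\ell. \tag{E.3}$$

**Lower bound on the scan.** Suppose $H(u)\ge\kappa\ell/4$, with minimizer $s$. Choose $\Psi\in\mathcal N^w$ with $\psi_j\ge e^{-\eta}\theta_j^{(s)}$ for all $j$. Choose $z$ in the grid with
$$\log z=G_0(s)+2\eta w+O(1).$$
This is possible because $\alpha\ell\le\ell-G_0(s)\le C\ell$.

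By (A.3), $V_s\subset\hat T$ and $U(\hat T)\ge e^{G_1(s)-O(\sqrt\ell)}$. By (A.4) and (A.1), the last two terms of (E.1) are $o(U(\hat T))$. Hence $W\ge U(\hat T)/4$, and (A.4) gives $\hat H(u)\ge H(u)-3\eta w$. Together with (E.3), this proves
$$|\hat H(u)-H(u)|\le C\eta\ell\quad\text{whenever }H(u)\ge\kappa\ell/4. \tag{E.4}$$

**The estimated tilt.** The function $H$ is concave, nonincreasing and 1-Lipschitz, with $H(0)\ge\kappa\ell$. By (E.4), the algorithm reaches step 2, and $\hat H(\hat u)=\kappa\ell/2+O(1)$. By (E.3) and (E.4),
$$H(\hat u)=\kappa\ell/2+O(\eta\ell),\qquad H(\hat u+v)\ge\kappa\ell/4.$$
Also $\hat u\le C\ell$, since $0<H(\hat u)\le G(2)-\hat u$. Define
$$\sigma=1+\{H(\hat u)-H(\hat u+v)\}/v.$$
By (E.4), $|\hat s-\sigma|\le C\sqrt\eta$. By concavity, $\sigma-1\ge\{H(0)-H(\hat u)\}/\hat u\ge c$. Thus $\hat s$ is bounded away from one.

Let $s_0$ and $s_1$ attain $H(\hat u)$ and $H(\hat u+v)$, respectively. The inequalities
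$$H(\hat u+v)\le H(\hat u)-(s_0-1)v,\qquad H(\hat u)\le H(\hat u+v)+(s_1-1)v$$
show that $s_0\le\sigma\le s_1$. The convex function $F(s)=G(s)-(s-1)\hat u$ is at most $H(\hat u)+v$ at both $s_0$ and $s_1$, and hence also at $\sigma$. It is $C\ell$-Lipschitz, so
$$F(\hat s)\le H(\hat u)+C\sqrt\eta\,\ell.$$

Apply (E.2) with $u=\hat u$, $s=\hat s$, $\Psi=\hat\Psi$ and $h=\hat H(\hat u)$. We obtain
$$e^{-cw\Delta(\Theta^{(\hat s)},\hat\Psi)}+n^{-\alpha/4}\ge n^{-C\sqrt\eta},$$
and therefore $\Delta(\Theta^{(\hat s)},\hat\Psi)\le C\sqrt\eta$.

**Undoing the tilt.** Consider the map that sends $(\psi,s,q)$ to the distribution proportional to $\psi^{1/s}q^{1-1/s}$. It is uniformly continuous for $\psi$ in the simplex, $s\in[1,2]$ and $q$ near $p$. It sends $(\theta_j^{(s)},s,p)$ to $\theta_j$, and $(p,s,p)$ to $p$. At most $2w$ columns contribute to $\Delta$, and $\hat p\to p$. Choosing $\eta$ small enough thus gives $\Delta(\Theta,\hat\Theta)\le\zeta$ w.h.p. ∎

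## References

[1] Biggins, J. D. (1992). Uniform convergence of martingales in the branching random walk. *Ann. Probab.* **20** 137–151.

[2] Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* **65** 273–281.

[3] Bussemaker, H. J., Li, H. and Siggia, E. D. (2000). Building a dictionary for genomes: identification of presumptive regulatory sites by statistical analysis. *Proc. Natl. Acad. Sci. USA* **97** 10096–10100.

[4] Cai, T. T. and Wu, Y. (2012). Optimal detection for sparse mixtures. arXiv:1211.2265.

[5] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Section XVI.5. Wiley, New York.

[7] Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* **49** 964–980.

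[8] Gupta, M. and Liu, J. S. (2003). Discovery of conserved sequence patterns using a stochastic dictionary model. *J. Amer. Statist. Assoc.* **98** 55–66.

[9] Gupta, M. (2008). Model selection and sensitivity analysis for sequence pattern models. arXiv:0805.2523.

[10] Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

[11] Keich, U. and Pevzner, P. A. (2002). Subtle motifs: defining the limits of motif finding algorithms. *Bioinformatics* **18** 1382–1390.

[12] Kittaneh, F. and Manasrah, Y. (2010). Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* **361** 262–269.

[13] Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

[14] Ng, P., Nagarajan, N., Jones, N. and Keich, U. (2006). Apples to apples: improving the performance of motif finders and their significance analysis in the Twilight Zone. *Bioinformatics* **22** e393–e401.

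[15] Schneider, T. D., Stormo, G. D., Gold, L. and Ehrenfeucht, A. (1986). Information content of binding sites on nucleotide sequences. *J. Mol. Biol.* **188** 415–431.

[16] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[17] Wunderlich, Z. and Mirny, L. A. (2009). Different gene regulation strategies revealed by analysis of binding motifs. *Trends Genet.* **25** 434–440.

[18] Zia, A. and Moses, A. M. (2012). Towards a theoretical understanding of false positives in DNA motif finding. *BMC Bioinformatics* **13** 151.
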